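# On Rank Constraints for Gaussian Chain Graphs and Edmonds' Problem in Rank Two

Claude

*Autonomous unpublished manuscript*

## Abstract

The separation criterion for chain graphs (CGs) tells when a conditional cross-covariance matrix vanishes in a Gaussian CG model. In this paper the generic rank of such a matrix is computed by a deterministic polynomial-time algorithm. The algorithm applies to every CG under the Lauritzen–Wermuth–Frydenberg interpretation, and the variables may be replaced by arbitrary rational linear combinations of them. This task is shown to contain Edmonds' problem for all spaces spanned by rational matrices of rank at most two. That problem is solved as well. The generic rank of $M_0+\sum_{i\ge1}\theta_iM_i$, where all matrices are rational and $\operatorname{rank}M_i\le2$ for $i\ge1$, is found in deterministic polynomial time, with no assumption of symmetry or block structure. The algorithm is a local search which changes at most four parameters at a time. The polynomial bounding its running time has high degree.

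## 1 INTRODUCTION

Chain graphs (Lauritzen and Wermuth 1989; Frydenberg 1990) include both undirected graphs (UGs) and directed acyclic graphs (DAGs). The conditional independencies which a CG implies can be read from it by *c-separation*, and this criterion is complete (Studený 1996; Studený and Bouckaert 1998). Peña (2011) proved its completeness for Gaussian distributions.

In a Gaussian model an independency says that a conditional cross-covariance matrix has rank zero. A graph also forces many such matrices to have small positive rank. These *rank constraints* matter most when some variables are hidden, since there may then be no independency among the observed ones. For DAGs, the tetrad representation theorem (Spirtes, Glymour and Scheines 1993) describes the constraints of rank one. The *trek separation* theorem of Sullivant, Talaska and Draisma (2010) describes all ranks for DAGs, UGs and a class of mixed graphs, and reduces their computation to maximum flow. It does not cover general CGs under the classic interpretation, where the parameter of a line enters both the regression coefficients and the error covariances.

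Computing a generic rank is an instance of the problem of Edmonds (1967), which asks for the rank of a matrix $M_0+\sum_i\theta_iM_i$ with indeterminates $\theta_i$. Random substitution solves it with high probability (Lovász 1979), whereas a deterministic polynomial algorithm for all instances would imply circuit lower bounds (Kabanets and Impagliazzo 2004). Such algorithms are known when the $M_i$, $i\ge1$, have rank one (Lovász 1989; Geelen 1999; Ivanyos, Karpinski and Saxena 2010). In rank two they are known for several special forms:

- skew-symmetric matrices, which give matching and linear matroid parity (Lovász 1989; Geelen and Iwata 2005),
- submatrices of Tutte matrices, which give path-matchings (Cunningham and Geelen 1997; Geelen 2000),
- matrices partitioned into $2\times2$ blocks with one indeterminate per block (Iwata and Murota 1995; Hirai and Iwamasa 2022).

Algorithms for the noncommutative rank (Ivanyos, Qiao and Subrahmanyam 2018) do not settle rank two, because the two ranks differ already for skew-symmetric $3\times3$ matrices. I know of no earlier deterministic polynomial algorithm for arbitrary matrices of rank two.

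The first part of this paper shows that CGs lead to this unrestricted problem. Each parameter of a Gaussian CG model can be made to act through a matrix of rank two. Conversely, every space spanned by rational matrices of rank at most two is encoded by linear statistics in a suitable CG.

The second part solves the problem. The idea of improving a substitution locally, guided by its rank and by the supports of its kernels, is due to Geelen (1999, 2000). The new ingredient is a local criterion which guarantees that a determinant vanishes identically. It is proved by induction, without classifying the singular matrix spaces.

The next section fixes the basic concepts. The third states the main results and gives the encoding. The algorithm is described in the fourth section, and its correctness is derived from the local criterion in the fifth. Remarks on the scope of the results form the Conclusions. The local criterion is proved in the Appendix.

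## 2 BASIC CONCEPTS

Throughout, $E$ is an identity matrix of suitable size. Braces and union signs are omitted in arguments, so that $pi$ stands for $\{p,i\}$. We repeatedly use the fact that the rank of a matrix with an invertible submatrix is the order of that submatrix plus the rank of its Schur complement.

### 2.1 GAUSSIAN CHAIN GRAPH MODELS

Consider a graph over a finite set $N$ whose edges are *lines* $u-v$ and *arrows* $u\to v$. It is a *chain graph* if the connected components formed by its lines can be ordered so that every arrow leads from an earlier component to a later one.

A *parameter* for a CG $G$ is a pair $(D,\Gamma)$ of real $N\times N$ matrices. Here $D$ is symmetric and positive definite, $D_{uv}=0$ unless $u=v$ or $u-v$, and $\Gamma_{vu}=0$ unless $u\to v$. The entries belonging to lines and arrows are the *edge parameters*. The matrix $D-\Gamma$ is block triangular with positive definite diagonal blocks, so one can put

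$$\Sigma=(D-\Gamma)^{-1}D\,(D-\Gamma)^{-\top}.$$

These are exactly the covariance matrices of the regular Gaussian distributions which are Markovian with respect to $G$ (Peña 2011, Section 3). Let $\xi$ be a Gaussian vector with covariance matrix $\Sigma$.

DEFINITION 2.1 A *rank query* consists of a CG $G$, rational values prescribed for a possibly empty set of edge parameters, and rational matrices $U,V,W$ with columns indexed by $N$. The rows of $W$, if there are any, are linearly independent. The *generic rank* of the query is the maximum rank of

$$\operatorname{cov}(U\xi,V\xi\mid W\xi)=U\Sigma V^\top-U\Sigma W^\top(W\Sigma W^\top)^{-1}W\Sigma V^\top$$

over all parameters having the prescribed values.

If $U,V,W$ select coordinates, one obtains the usual rank constraints. A hidden variable is simply one which occurs in none of the three statistics.

### 2.2 PENCILS

A *pencil* is a matrix $M(\theta)=M_0+\sum_{i\in I}\theta_iM_i$, where $I=\{1,\dots,m\}$, $m\ge1$, and the matrices are rational and of the same size. Its *generic rank* is its rank over $\mathbb Q(\theta)$. This equals its maximum rank for real $\theta$, and it is attained outside the zero set of a nonzero polynomial.

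DEFINITION 2.2 A pencil has *width two* if $\operatorname{rank}M_i\le2$ for all $i\in I$. No condition is imposed on $M_0$.

In such a pencil every minor has degree at most two in each $\theta_i$. We fix rational factorizations $M_i=L_iR_i$, where $L_i$ has two columns and $R_i$ has two rows.

**LEMMA 2.1** *From a rank query one can construct in polynomial time a pencil $M$ of width two, whose variables are linear coordinates for the unprescribed part of $(D,\Gamma)$, such that for every parameter having the prescribed values*

$$\operatorname{rank}M(\theta)=2|N|+\operatorname{rank}W+\operatorname{rank}\operatorname{cov}(U\xi,V\xi\mid W\xi).$$

*The same relation holds between the generic ranks.*

**Proof:** Let $\mathbf 1_u$ denote the unit vectors. Write

$$D=\sum_{u\in N}\theta_u\mathbf 1_u\mathbf 1_u^\top+\sum_{u-v}\theta_{uv}(\mathbf 1_u+\mathbf 1_v)(\mathbf 1_u+\mathbf 1_v)^\top .\tag{1}$$

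This is an invertible linear change of coordinates with $\theta_{uv}=D_{uv}$. The arrow parameters serve as the remaining coordinates. Append the rows of $W$ to $U$ and to $V$, obtaining $\bar U$ and $\bar V$, and put

$$M=\begin{pmatrix}-D&D-\Gamma&0\\ (D-\Gamma)^\top&0&\bar V^\top\\ 0&\bar U&0\end{pmatrix}.$$

Each term of (1) has rank one and enters $M$ through its Kronecker product with a $2\times2$ matrix. Each arrow parameter occupies two entries. Thus $M$ has width two, the prescribed values being absorbed in $M_0$.

Elimination of $-D$ produces $\Sigma^{-1}$ in the middle block. Elimination of that block leaves $-\bar U\Sigma\bar V^\top$, and elimination of $W\Sigma W^\top$ gives the formula. The vectors $\theta$ with positive definite $D$ form a nonempty open set, so the generic rank of $M$ is attained among them. □

## 3 RANK CONSTRAINTS

The two main results follow. Time is measured in bit operations.

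**THEOREM 3.1** *There is a deterministic polynomial-time algorithm which finds, for every rank query on a Gaussian CG model, its generic rank and a rational parameter $(D,\Gamma)$ attaining it.*

**THEOREM 3.2** *There is a deterministic polynomial-time algorithm which, given a rational pencil $M$ of width two with $m$ variables and a set $\Lambda$ of $2(m+1)^4+1$ rational numbers, finds $\theta\in\Lambda^m$ such that the rank of $M(\theta)$ is the generic rank of $M$.*

Theorem 3.2 is proved in the subsequent sections. To obtain Theorem 3.1, apply it to the pencil of Lemma 2.1. Take for $\Lambda$ the smallest integers exceeding twice the sum of the absolute values of the prescribed line parameters. Then (1) is positive definite for every $\theta\in\Lambda^m$.

One might hope that the pencils coming from CGs are much simpler than general ones. The next example is the key to showing that they are not.

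EXAMPLE 3.1 Consider the CG with twelve nodes and the edges

$$w_1-v_1-v_2-w_2,\qquad u_1\to v_1,\qquad u_2\to v_2,$$
$$a_1\to u_1\leftarrow b_1,\qquad a_2\to u_2\leftarrow b_2,\qquad a_3\to w_1,\qquad b_3\to w_2 .$$

Put $Y=\{a_1,a_2,a_3,w_1,w_2,v_2\}$, $X=\{b_1,b_2,b_3,w_1,w_2,v_1\}$ and $Z=\{u_1,u_2\}$. Suppose that all edge parameters are nonzero, and write $\delta=D_{v_1v_2}$ and $\gamma_k=\Gamma_{v_ku_k}$. Then $\Sigma_{YX}$ is invertible and

$$\Sigma_{ZZ}-\Sigma_{ZX}\Sigma_{YX}^{-1}\Sigma_{YZ}=\frac{\delta}{\gamma_1\gamma_2}\,\Pi,\qquad \Pi=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.\tag{2}$$

To verify this, let $f$ be a vector supported on $X\cup Z$ such that $x=\Sigma f$ vanishes on $Y$. With $\eta=(D-\Gamma)^{-\top}f$ and $y=x-\eta$ one has

$$Dy=\Gamma x,\qquad D\eta=f+\Gamma^\top\eta .$$

At $a_k$ the first equation gives $y_{a_k}=0$, and hence $\eta_{a_k}=0$. The second equation at these nodes shows that $\eta$ vanishes at $u_1,u_2,w_1$. So $y_{w_1}=0$, and the first equation at $w_1$ gives $y_{v_1}=0$. The second equation at $u_k$ gives $\eta_{v_k}=-f_{u_k}/\gamma_k$. The first equation at $v_1$ and the sum of both equations at $v_2$ now read

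$$\gamma_1x_{u_1}=\delta y_{v_2}=\delta f_{u_2}/\gamma_2,\qquad \gamma_2x_{u_2}=\delta x_{v_1}=-\delta f_{u_1}/\gamma_1 .$$

If $f_Z=0$, then $x$ and $y$ vanish at $u_1,u_2,v_1,v_2$. The first equation then gives $y_{w_2}=0$ when used at $v_2$, and $x_{b_k}=0$ when used at $u_1,u_2,w_2$. Thus $x=0$ and $f=0$, which proves that $\Sigma_{YX}$ is invertible. The left side of (2) is the map $f_Z\mapsto x_Z$, which has just been computed.

In particular, the covariance of $(\xi_Y,\xi_{u_1}+\xi_{u_2})$ with $(\xi_X,\xi_{u_1}\pm\xi_{u_2})$ has generic rank 6 for the plus sign and 7 for the minus sign.

**THEOREM 3.3** *Let $M_1,\dots,M_m$ be rational matrices of the same size and of rank at most two. One can construct in polynomial time a rank query on a CG with $12m$ nodes, with no conditioning and no prescribed values, whose generic rank is $6m$ plus the generic rank of $\sum_i\theta_iM_i$.*

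**Proof:** Write $M_i=L_i\Pi R_i'$. Take $m$ disjoint copies of the CG of Example 3.1, with sets $Y_i,X_i,Z_i$. Let $U\xi$ consist of all $\xi_{Y_i}$ and of $\sum_iL_i\xi_{Z_i}$. Let $V\xi$ consist of all $\xi_{X_i}$ and of $\sum_i(R_i')^\top\xi_{Z_i}$. The copies are independent. By (2), elimination of the blocks $\Sigma_{Y_iX_i}$ from $U\Sigma V^\top$ leaves $\sum_i\theta_iM_i$, where $\theta_i$ is the value of $\delta/(\gamma_1\gamma_2)$ in the $i$th copy. These values are arbitrary nonzero reals. □

## 4 RANK ALGORITHM

Let $M$ be a pencil of width two. For $X,Y\subset I$ let $L_X$ consist of the columns of all $L_i$, $i\in X$, and let $R_Y$ consist of the rows of all $R_i$, $i\in Y$. Define the *bordered ranks*

$$\rho_\theta(Y,X)=\operatorname{rank}\begin{pmatrix}M(\theta)&L_X\\R_Y&0\end{pmatrix}.$$

DEFINITION 4.1 For a rational vector $\theta$ put

$$r=\rho_\theta(\emptyset,\emptyset),\qquad P=\{i:\rho_\theta(\emptyset,i)=r\},\qquad Q=\{i\notin P:\rho_\theta(i,P)=r\},$$

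$$\sigma=\sum_{|X|\le2,\ |Y|\le2}\rho_\theta(Q\cup Y,P\cup X).$$

The *score* of $\theta$ is $(r,-|P|,-|Q|,\sigma)$. Scores are compared lexicographically.

RANK ALGORITHM Let $M$ and $\Lambda$ be as in Theorem 3.2.

(i) Start with any $\theta\in\Lambda^m$.

(ii) If some $\theta'\in\Lambda^m$ differs from $\theta$ in at most four coordinates and has a higher score, replace $\theta$ by $\theta'$ and repeat this step.

(iii) Return $\theta$.

Suppose that $M$ has at most $n$ rows. Every bordered rank is at most $n+2m$, so the score takes polynomially many values. Each pass through (ii) examines at most $(m|\Lambda|)^4$ vectors, and each score requires $O(m^4)$ rank computations. The coordinates stay in $\Lambda$, so the numbers do not grow. Hence the algorithm runs in polynomial time.

**LEMMA 4.1** *Let $\theta$ be the returned vector and $P,Q$ its sets from Definition 4.1. If $|X|,|Y|\le2$, then no change of at most four coordinates of $\theta$ to arbitrary real values increases $\rho_\theta(Q\cup Y,P\cup X)$.*

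**Proof:** Fix $S\subset I$ with $|S|\le4$, and let only the coordinates in $S$ vary. Keeping $P$ and $Q$ fixed, consider the bordered matrices occurring in Definition 4.1. There are at most $1+2m+(m^2+1)^2\le(m+1)^4$ of them. In each choose a largest minor which is not identically zero. The product of these minors has degree less than $|\Lambda|$ in each variable, so it is nonzero at some $\theta'\in\Lambda^m$ agreeing with $\theta$ outside $S$. At $\theta'$ all these matrices attain their maximum ranks under the allowed changes.

Mark the data of $\theta'$ by primes, and recall that its score does not exceed that of $\theta$. Since $r'\ge r$, we have $r'=r$. Then $P'\subset P$, which forces $P'=P$. Then $Q'\subset Q$, which forces $Q'=Q$. Finally, each term of $\sigma'$ is at least the corresponding term of $\sigma$, so they are all equal. □

Theorem 3.2 is a consequence of the following result, proved in the next section.

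**THEOREM 4.1** *If $\theta$ is returned by the algorithm, then the rank of $M(\theta)$ is the generic rank of $M$.*

## 5 LOCAL CRITERION

In this section and in the Appendix matrices are over an arbitrary field of characteristic zero.

DEFINITION 5.1 A *scheme* on a finite index set $I$ is a square matrix

$$H=\begin{pmatrix}0&c\\b&A\end{pmatrix}$$

having one row and one column labelled $0$, and two rows and two columns for each $i\in I$. Its blocks are columns $b_i$ and rows $c_i$ of length two, and $2\times2$ matrices $A_{ij}$. The scheme is *two-sided* if all $b_i$ and all $c_i$ are nonzero.

Let $S\subset I$, and let $Y,X\subset I\setminus S$ have equal size. Take the submatrix of $H$ with the rows of $0,Y,S$ and the columns of $0,X,S$. For each $i\in S$ subtract $s_iE$ from $A_{ii}$, where the $s_i$ are indeterminates. The determinant of the result is denoted by $\Delta(Y,X|S)$.

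A set $S$ is *null* if $\Delta(\emptyset,\emptyset|S)=0$. An index $i$ is *linked* to $j\ne i$ if $\Delta(i,j|\emptyset)\ne0$.

Only the vanishing of these polynomials matters, so the order of rows and columns is immaterial. The coefficient of $s_i^2$ in $\Delta(Y,X|S)$ is $\pm\Delta(Y,X|S\setminus i)$. Hence vanishing for $S$ implies vanishing for all subsets of $S$.

Three operations do not affect which of the polynomials vanish:

- a *change of basis* at $i$, which multiplies the rows of $i$ by an invertible $2\times2$ matrix and the columns of $i$ by its inverse,
- a *shift*, which replaces $A$ by $A+b\varphi+\psi c$ for a row $\varphi$ and a column $\psi$, that is, adds multiples of column $0$ and row $0$ to other columns and rows,
- multiplication of $b$ or $c$ by a nonzero scalar.

Put $t_i=1/s_i$, and let $T_S$ be block diagonal with blocks $t_iE$, $i\in S$. By the Schur complement formula, $S$ is null iff the formal power series

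$$F_S=c_S(T_S^{-1}-A_{SS})^{-1}b_S=\sum_{n\ge1}\ \sum_{i_1,\dots,i_n\in S}[i_1\dots i_n]\,t_{i_1}\cdots t_{i_n}\tag{3}$$

is zero. Here $[i_1\dots i_n]=c_{i_1}A_{i_1i_2}\cdots A_{i_{n-1}i_n}b_{i_n}$ is the *weight* of the *walk* $i_1,\dots,i_n$. Repeated indices are allowed.

Suppose that $H$ is two-sided and all singletons are null. Then $c_ib_i=[i]=0$. After changes of basis, with $e_1,e_2$ denoting the unit columns of length two, one has

$$b_i=e_1,\qquad c_i=e_2^\top,\qquad A_{ij}=\begin{pmatrix}a_{ij}&k_{ij}\\g_{ij}&d_{ij}\end{pmatrix},\qquad g_{ii}=[ii]=0 .$$

Such a scheme is called *normalized*. Shifts preserve this form and all $g_{ij}$, and $\Delta(i,j|\emptyset)=\pm g_{ij}$. If $\{i,j\}$ is null, the coefficient of $t_it_j$ gives $g_{ij}+g_{ji}=0$. Thus, when all pairs are null, being linked is a symmetric relation and defines the *link graph*.

**THEOREM 5.1** *Suppose that a two-sided scheme on $I$ satisfies the following conditions.*

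(a) *Every set of at most two indices is null.*

(b) *Let $Y$ and $X$ be both singletons or both linked pairs. If $\Delta(Y,X|\emptyset)=0$, then $\Delta(Y,X|S)=0$ for all $S\subset I\setminus(X\cup Y)$ with $|S|\le4$.*

*Then $I$ is null.*

The proof is given in the Appendix.

**Proof of Theorem 4.1:** Let $r,P,Q$ belong to the returned $\theta$, and put $J=I\setminus(P\cup Q)$. Consider the pencil

$$\hat M=\begin{pmatrix}M&L_P\\R_Q&0\end{pmatrix},\qquad\text{with factors}\quad\hat L_i=\begin{pmatrix}L_i\\0\end{pmatrix},\quad\hat R_i=(R_i\ \ 0).$$

By the definitions of $P$ and $Q$, both $(M(\theta)\ \,L_P)$ and $\hat M(\theta)$ have rank $r$. As $M$ is a submatrix of $\hat M$, it suffices to show that $\hat M$ has generic rank $r$. A change of $\theta_i$ is a column operation on $\hat M$ if $i\in P$, and a row operation if $i\in Q$. So only the coordinates in $J$ need to vary.

For $i\in J$ the columns of $\hat L_i$ are not all in the column space of $\hat M(\theta)$, since otherwise $i\in P$. Likewise the rows of $\hat R_i$ are not all in its row space, since otherwise $i\in Q$.

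Multiply $\hat M$ on both sides by constant invertible matrices so that $\hat M(\theta)=\operatorname{diag}(E,0)$ with $E$ of order $r$. Split the transformed factors accordingly, and put

$$\hat L_i=\begin{pmatrix}L_i'\\C_i\end{pmatrix},\qquad\hat R_i=(R_i'\ \ B_i),\qquad A_{ij}=-R_i'L_j',\qquad\mathbf H=\begin{pmatrix}0&C\\B&A\end{pmatrix}$$

for $i,j\in J$. By the previous paragraph all $B_i$ and $C_i$ are nonzero. The matrix $\mathbf H$ has the form of a scheme, except that the label $0$ may belong to several rows and columns. Form its submatrices as in Definition 5.1, and let $\tau(Y,X|S)$ be the rank of such a submatrix minus $2|S|$.

In the matrix

$$\begin{pmatrix}\hat M(\theta)&\hat L_X&\hat L_S\\\hat R_Y&0&0\\\hat R_S&0&-T_S^{-1}\end{pmatrix}$$

one can eliminate either $-T_S^{-1}$ or the block $E$ of $\hat M(\theta)$. Comparison shows that $r+\tau(Y,X|S)$ is the generic value of $\rho(Q\cup Y,P\cup X)$ when $t_i$ is added to $\theta_i$ for $i\in S$. Lemma 4.1 therefore gives

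$$\tau(Y,X|S)=\tau(Y,X|\emptyset)\qquad\text{for }|X|=|Y|\le2,\ |S|\le4.\tag{4}$$

Moreover, $\tau(\emptyset,\emptyset|S)$ is the rank of $\mathbf F_S=C_S(T_S^{-1}-A_{SS})^{-1}B_S$. Thus $\mathbf F_S=0$ for $|S|\le4$, and we have to show that $\mathbf F_J=0$.

Suppose the contrary. Choose a rational row $\alpha$ and column $\beta$ such that $\alpha\mathbf F_J\beta$, all $\alpha C_i$ and all $B_i\beta$ are nonzero. The scheme $H$ with $c=\alpha C$, $b=B\beta$ and the same $A$ is two-sided and satisfies (a), but $J$ is not null. Normalize $H$, making the same changes of basis in $\mathbf H$. We verify (b), which contradicts Theorem 5.1.

The coefficient of $t_i$ in $\mathbf F_{\{i\}}$ gives $C_iB_i=0$. Hence $e_2^\top B_i=0$ and $C_ie_1=0$. So $B_i=e_1\beta_i$ and $C_i=\alpha_ie_2^\top$, where $\beta_i\beta=\alpha\alpha_i=1$. The coefficient of $t_it_j$ in $\mathbf F_{\{i,j\}}$ gives

$$g_{ij}(\alpha_i\beta_j-\alpha_j\beta_i)=0 .$$

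For linked $i,j$, multiplication by $\beta$ and by $\alpha$ yields $\alpha_i=\alpha_j$ and $\beta_i=\beta_j$.

Let $Y,X$ be as in (b). All columns of $B_Y$ are then multiples of $b_Y$, and all rows of $C_X$ are multiples of $c_X$. So the submatrices of $\mathbf H$ and $H$ belonging to $(Y,X|\emptyset)$ have the same rank. If $\Delta(Y,X|\emptyset)=0$, this rank is at most $2|X|$, and (4) gives $\tau(Y,X|S)\le2|X|$ for $|S|\le4$. The matrix defining $\Delta(Y,X|S)$ arises from the corresponding submatrix of $\mathbf H$ by combining rows and columns. Its order is $1+2|X|+2|S|$, so it is singular. □

## 6 CONCLUSIONS

The first remark is about completeness. Theorem 3.1 decides every rank constraint implied by a Gaussian CG model. In particular, it decides every conditional independency among rational linear statistics, such as totals and contrasts. Example 3.1 shows that ranks depend on the coefficients of the statistics, so no criterion which sees only the graph and the nodes involved can give them in general. When a constraint is not implied, the algorithm exhibits a distribution violating it.

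The second remark is about other models. In a linear structural equation model, possibly with cycles and correlated errors, $\Sigma=(E-\Gamma)^{-1}\Omega(E-\Gamma)^{-\top}$. Replace $-D$ by $-\Omega$ and $D-\Gamma$ by $E-\Gamma$ in the matrix of Lemma 2.1. Each parameter then occupies at most two entries. Thus Theorem 3.1 holds for these models too, with any coefficients, error variances and error covariances fixed at rational values, provided that the model remains nonempty.

The third remark is about Theorem 3.2. It gives a deterministic polynomial identity test for determinants whose entries are rational numbers or variables, each variable occurring at most twice. Over the rationals, the three special forms listed in the Introduction are handled by one algorithm, and so is any sum of them in separate variables.

The last remark is about limitations. The running time has not been optimized, and random substitution remains the practical method when a small probability of error is acceptable. Equality constraints among parameters are not covered, because they may increase the width. The proof uses that a nonzero row and a nonzero column of length two with zero product determine each other up to scale. It gives no result for width three.

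## 7 APPENDIX

We first treat a complete link graph. The cancellation of a walk against its reverse is the familiar one behind Tutte's (1947) use of skew-symmetric matrices.

**LEMMA 7.1** *Suppose that all pairs in a normalized scheme are null. If $i,j$ are linked, then*

$$d_{ij}-d_{ii}=a_{ji}-a_{ii}.\tag{5}$$

*Every set of pairwise linked indices is null.*

**Proof:** Apply the shift with $\varphi_i=-(a_{ii},k_{ii})$ and $\psi_i=-(0,d_{ii})^\top$. It makes every $A_{ii}$ zero, and turns (5) into $d_{ij}=a_{ji}$. Walks on $\{i,j\}$ now have weight zero unless they alternate.

Let $i,j$ be linked. The coefficient of $t_i^2t_j$ in (3) is $[iji]=g_{ij}(a_{ji}-d_{ij})$, which proves (5). Symmetrically $d_{ji}=a_{ij}$. The coefficient of $t_i^2t_j^2$ is then

$$[ijij]+[jiji]=g_{ij}(a_{ij}d_{ij}+g_{ij}k_{ji})-g_{ij}(a_{ij}d_{ij}-g_{ij}k_{ij})=g_{ij}^2(k_{ij}+k_{ji}).$$

So $k_{ji}=-k_{ij}$, and altogether $A_{ji}$ is the adjugate of $A_{ij}$.

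If the indices of $S$ are pairwise linked, this holds for all $i,j\in S$, including $i=j$. Taking adjugates reverses products and changes the sign of the lower left entry. Hence $[i_n\dots i_1]=-[i_1\dots i_n]$ and $F_S=-F_S$. □

To treat unlinked indices, let $p\ne q$ satisfy $g_{pq}=0$ in a normalized scheme $H$. Consider the shift

$$A'_{ij}=A_{ij}-e_1e_1^\top A_{pj}-A_{iq}e_2e_2^\top+k_{pq}e_1e_2^\top=\begin{pmatrix}a_{ij}-a_{pj}&k_{ij}-k_{pj}-k_{iq}+k_{pq}\\g_{ij}&d_{ij}-d_{iq}\end{pmatrix}.\tag{6}$$

After it, the first row of $p$ has its only nonzero entry in column $0$, and the second column of $q$ has its only nonzero entry in row $0$. Define the *derived scheme* on $I\setminus\{p,q\}$ by

$$H^{pq}=\begin{pmatrix}0&z\\x&A'\end{pmatrix},\qquad x_i=A'_{iq}e_1=\begin{pmatrix}a_{iq}-a_{pq}\\g_{iq}\end{pmatrix},\qquad z_i=e_2^\top A'_{pi}=(g_{pi},\ d_{pi}-d_{pq}).$$

It need not be two-sided. Write $\Delta^{pq}$ for its determinants. Expansion along the row and column just mentioned gives

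$$\Delta(pY,qX|S)=\pm\Delta^{pq}(Y,X|S).\tag{7}$$

In particular, $\Delta(p,q|i)=0$ implies $z_ix_i=0$. Suppose that all pairs are null, that $i,j$ are linked, and that a third index $l$ is linked to neither. Applying the last observation to $H^{il}$ and $H^{li}$ gives

$$\Delta(i,l|j)=\Delta(l,i|j)=0\quad\Longrightarrow\quad a_{il}=a_{jl}\ \text{ and }\ d_{li}=d_{lj}.\tag{8}$$

**LEMMA 7.2** *Suppose that in a two-sided scheme on $I$ all sets of at most two indices are null, and that $\Delta(p,q|S)=0$ whenever $p,q$ are distinct and unlinked and $|S|\le2$. If every component of the link graph is null, then $I$ is null.*

**Proof:** Normalize the scheme, and let $K,K'$ be different components. By (8) and connectedness, for $i\in K$ and $j\in K'$ the entry $a_{ij}$ does not depend on $i$, and $d_{ij}$ does not depend on $j$. Also $g_{ij}=0$.

Take linked $p,i\in K$ and linked $q,j\in K'$. By (7), $\{i,j\}$ is null in $H^{pq}$. In that scheme $x_i=0$, and only the upper right entry of $A'_{ij}$ can be nonzero. The coefficient of $t_it_j$ therefore gives

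$$g_{pi}\,(k_{ij}-k_{pj}-k_{iq}+k_{pq})\,g_{jq}=0 .$$

So the middle factor vanishes. By summation along paths in $K$ and in $K'$, it vanishes for all $p,i\in K$ and $q,j\in K'$. Fixing $p$ and $q$, we see that (6) is zero on $K\times K'$. Thus

$$A_{KK'}=b_K\varphi+\psi c_{K'}$$

for a row $\varphi$ and a column $\psi$ depending on $K,K'$.

Put $\Phi_K=(T_K^{-1}-A_{KK})^{-1}$, so that $c_K\Phi_Kb_K=0$ by assumption. Cutting each walk wherever it changes component expresses $F_I$ as a sum of products

$$c_{K_0}\Phi_{K_0}A_{K_0K_1}\Phi_{K_1}\cdots A_{K_{n-1}K_n}\Phi_{K_n}b_{K_n}$$

with consecutive components distinct. Now $c_K\Phi_KA_{KK'}=(c_K\Phi_K\psi)\,c_{K'}$ is a scalar multiple of $c_{K'}$. Hence each product is a multiple of $c_{K_n}\Phi_{K_n}b_{K_n}=0$. □

The next two lemmas deal with an unlinked pair $p,q$ in two opposite situations.

**LEMMA 7.3** *Suppose that in a two-sided scheme on four indices $p,q,i,j$ all sets of at most two indices are null, and that $\Delta(l,l'|l'')=0$ for all distinct $l,l',l''$ with $l,l'$ unlinked. If $q$ is linked to no index, then $\Delta(p,q|ij)=0$.*

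**Proof:** Normalize the scheme. We show that $\{i,j\}$ is null in $H^{pq}$, where both $x_i$ and $x_j$ are multiples of $e_1$. Up to exchanging $i$ and $j$, there are four possibilities for the link graph on $\{p,i,j\}$.

- It is connected. Then (8) with $l=q$ gives $x=0$.
- It has no edge. Then all blocks of $A'$ are upper triangular and $z_i,z_j$ are multiples of $e_2^\top$. Every walk has weight zero.
- Its only edge is $\{i,j\}$. By (8) with $l=q$ and with $l=p$, the vectors $x$ and $z$ are scalar multiples of $b$ and $c$ restricted to $\{i,j\}$. This pair is null in $H$, and remains so after the shift (6).
- Its only edge is $\{p,i\}$. By (8) with $l=q$ and with $l=j$, we have $x_i=0$ and $A'_{ij}e_1=0$. Consider the line spanned by the vector with block $0$ at $i$ and block $e_1$ at $j$. It contains $x$, is invariant under $A'$ and $T_{\{i,j\}}$, and is annihilated by $z$.

In each case the series (3) for $H^{pq}$ vanishes. □

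**LEMMA 7.4** *Consider a two-sided scheme on $\{p,q\}\cup J$ in which all sets of at most two indices are null. Let $p,q$ be distinct and unlinked, and let every index of $J$ be linked to both. Suppose that*

- *the set $\{q\}\cup J$ is null,*
- *$\Delta(p,q|S)=0$ for $|S|\le2$,*
- *for distinct $i,j\in J$, $\Delta(pi,qj|\emptyset)=0$ implies $\Delta(pi,qj|S)=0$ for $|S|\le2$.*

*Then $\Delta(p,q|J)=0$.*

**Proof:** Normalize the scheme, apply the shift (6), and write $A$ for the shifted matrix. The derived scheme $H'=H^{pq}$ is two-sided, since $g_{iq}$ and $g_{pi}$ are nonzero for $i\in J$. By (7) and the last two assumptions, Lemma 7.2 applies to $H'$. It remains to show that the components of its link graph are null. This is done by comparing $H'$ with a second scheme on $J$.

The second column of every $A_{iq}$ is zero, so $A_{qq}=\operatorname{diag}(a,0)$ for some $a$. Let $h$ and $w$ be the two rows of $A_{qJ}$. Substitution of $s_q=a$ in the identity $\Delta(\emptyset,\emptyset|qJ)=0$ gives

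$$\det\begin{pmatrix}0&0&1&c_J\\1&0&0&h\\0&0&-a&w\\b_J&x&0&A_{JJ}-T_J^{-1}\end{pmatrix}=0 .$$

Add $a$ times the first row to the third, and subtract $b_J$ times the second row from the last block of rows. Expansion along the first and third columns shows that $J$ is null in

$$H''=\begin{pmatrix}0&y\\x&A''\end{pmatrix},\qquad y=w+ac_J,\qquad A''=A_{JJ}-b_Jh .$$

This scheme is two-sided, because $\mu_i=y_ib_i=g_{qi}$ is nonzero.

Normalize $H''$, and make the same changes of basis in $H'$ and $h$. Let $f_i$ be the image of $b_i$, so that its second entry is $\mu_i$. Now $x_i=e_1$ and $y_i=e_2^\top$, and the $2\times2$ blocks of $H'$ are

$$A''_{ij}+f_ih_j .$$

Each singleton $\{i\}$ is null in $H'$. The coefficient of $t_i$ gives $z_i=\lambda_ie_2^\top$ with $\lambda_i\ne0$. The coefficient of $t_i^2$ gives $\lambda_i\mu_ih_ie_1=0$, and so $h_i=\kappa_ie_2^\top$ for some $\kappa_i$. Consequently the blocks of $H'$ and $H''$ have the same first columns, and their lower right entries differ by $\mu_i\kappa_j$. In particular, the two schemes have the same link graph.

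Let $i,j$ be linked in this graph. The pair is null in both schemes. The coefficient of $t_it_j$ for $H'$ is $(\lambda_i-\lambda_j)g''_{ij}$, so $\lambda_i=\lambda_j$. After division of its row $0$ by $\lambda_i$, the restriction of $H'$ to $\{i,j\}$ is therefore normalized. Subtracting the equalities (5) for the two schemes yields $\mu_i(\kappa_j-\kappa_i)=0$.

Thus $\lambda$ and $\kappa$ are constant on each component $K$. On $K$, the scheme $H'$ arises from $H''$ by the shift with $\psi=\kappa f$, followed by multiplication of row $0$ by $\lambda$. As $K$ is null in $H''$, it is null in $H'$. □

One more construction is needed. Let $O$ be a null set of a two-sided scheme $H$. Replace $A_{OO}$ by $A_{OO}-T_O^{-1}$, and let $H/O$ be the Schur complement of this block, over the field extended by $s_i$, $i\in O$. Its corner entry is $F_O=0$, so it is a scheme on $I\setminus O$. It is two-sided, since its entries, as power series in the $t_i$, have the entries of $H$ as constant terms. The Schur complement formula gives

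$$\Delta_{H/O}(Y,X|S)=0\quad\text{iff}\quad\Delta(Y,X|O\cup S)=0.\tag{9}$$

**Proof of Theorem 5.1:** We prove the following two statements for every $S\subset I$, by induction on $|S|$.

(A) $\Delta(p,q|S\setminus\{p,q\})=0$ for all distinct unlinked $p,q\in S$.

(B) $S$ is null.

Assume both for all proper subsets of $S$. If $O\subset S$ and $|S\setminus O|\ge3$, consider $H/O$ restricted to $S\setminus O$. By (9) and the induction assumption, all its sets of at most two indices are null, and pairs unlinked in $H$ remain unlinked. Linked pairs remain linked, because $\Delta(i,j|O)=0$ would imply $\Delta(i,j|\emptyset)=0$. So its link graph is the one induced from $H$.

To verify (A), note that for $|S|\le6$ it is part of assumption (b). Let $|S|\ge7$.

Suppose first that $q$ is unlinked to two indices $i,j\in S\setminus\{p,q\}$. Put $O=S\setminus\{p,q,i,j\}$. The restriction of $H/O$ to these four indices satisfies the assumptions of Lemma 7.3, the condition on triples being (A) for proper subsets of $S$. That lemma and (9) give (A).

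If $p$ is unlinked to two indices of $S\setminus\{p,q\}$, apply the same argument to the transposed scheme. Transposition exchanges the roles of $Y$ and $X$, and preserves the null sets, the link graph and the induction assumption.

In the remaining case, let $J$ be the set of indices of $S$ linked to both $p$ and $q$. The set $O=S\setminus(J\cup\{p,q\})$ has at most two elements. We check the three conditions of Lemma 7.4 for $H/O$ restricted to $\{p,q\}\cup J$.

- The first is (B) for $S\setminus\{p\}$.
- The second follows from (b), since $|O|+2\le4$.
- For the third, suppose that $\Delta(pi,qj|O)=0$. Then $\Delta(pi,qj|\emptyset)=0$. Both $\{p,i\}$ and $\{q,j\}$ are linked pairs, so (b) gives $\Delta(pi,qj|O\cup S')=0$ for all $S'\subset J\setminus\{i,j\}$ with $|S'|\le2$.

Lemma 7.4 and (9) now give (A).

To verify (B), we may assume $|S|\ge3$ by (a). If the indices of $S$ are pairwise linked, use Lemma 7.1. Otherwise take distinct unlinked $p,q\in S$ and put $O=S\setminus\{p,q\}$. The singletons $\{p\}$ and $\{q\}$ are null in $H/O$ by the induction assumption, so its restriction to $\{p,q\}$ can be normalized. In it $g_{pp}=g_{qq}=0$, and (A) gives $g_{pq}=g_{qp}=0$. All four blocks are upper triangular, and every walk has weight zero. Hence $\{p,q\}$ is null in $H/O$, and $S$ is null in $H$ by (9).

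Statement (B) for $S=I$ is the theorem. □

### References

Cunningham, W. H. and Geelen, J. F. (1997). The optimal path-matching problem. *Combinatorica* 17, 315–337.

Edmonds, J. (1967). Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards* 71B, 241–245.

Frydenberg, M. (1990). The chain graph Markov property. *Scandinavian Journal of Statistics* 17, 333–353.

Geelen, J. F. (1999). Maximum rank matrix completion. *Linear Algebra and its Applications* 288, 211–217.

Geelen, J. F. (2000). An algebraic matching algorithm. *Combinatorica* 20, 61–70.

Geelen, J. F. and Iwata, S. (2005). Matroid matching via mixed skew-symmetric matrices. *Combinatorica* 25, 187–215.

Hirai, H. and Iwamasa, Y. (2022). A combinatorial algorithm for computing the rank of a generic partitioned matrix with $2\times2$ submatrices. *Mathematical Programming* 195. arXiv:2004.10443.

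Ivanyos, G., Karpinski, M. and Saxena, N. (2010). Deterministic polynomial time algorithms for matrix completion problems. *SIAM Journal on Computing* 39, 3736–3751.

Ivanyos, G., Qiao, Y. and Subrahmanyam, K. V. (2018). Constructive non-commutative rank computation is in deterministic polynomial time. *Computational Complexity* 27, 561–593.

Iwata, S. and Murota, K. (1995). A minimax theorem and a Dulmage–Mendelsohn type decomposition for a class of generic partitioned matrices. *SIAM Journal on Matrix Analysis and Applications* 16, 719–734.

Kabanets, V. and Impagliazzo, R. (2004). Derandomizing polynomial identity tests means proving circuit lower bounds. *Computational Complexity* 13, 1–46.

Lauritzen, S. L. and Wermuth, N. (1989). Graphical models for associations between variables, some of which are qualitative and some quantitative. *Annals of Statistics* 17, 31–57.

Lovász, L. (1979). On determinants, matchings, and random algorithms. In *Fundamentals of Computation Theory*, 565–574.

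Lovász, L. (1989). Singular spaces of matrices and their application in combinatorics. *Boletim da Sociedade Brasileira de Matemática* 20, 87–99.

Peña, J. M. (2011). Faithfulness in chain graphs: the Gaussian case. In *Proceedings of AISTATS 2011*. arXiv:1008.2277.

Spirtes, P., Glymour, C. and Scheines, R. (1993). *Causation, Prediction, and Search*. Springer.

Studený, M. (1996). On separation criterion and recovery algorithm for chain graphs. In *Proceedings of the 12th Conference on Uncertainty in Artificial Intelligence*, 509–516.

Studený, M. and Bouckaert, R. R. (1998). On chain graph models for description of conditional independence structures. *Annals of Statistics* 26, 1434–1495.

Sullivant, S., Talaska, K. and Draisma, J. (2010). Trek separation for Gaussian graphical models. *Annals of Statistics* 38, 1665–1685.

Tutte, W. T. (1947). The factorization of linear graphs. *Journal of the London Mathematical Society* 22, 107–111.
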